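# SHARP LIMITS OF OVER-RELAXATION FOR THE ALTERNATING RESOLVENT ALGORITHM UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how much over-relaxed factors can accelerate the alternating resolvent algorithm for a common zero of two maximal monotone operators. The operators satisfy a global linear error bound with a large constant $\kappa$, measured by the resolvents with parameter $1$, and the algorithm uses one fixed resolvent parameter $\beta\ge1$. Without an anchor, the worst-case number of steps per digit has order $\kappa^2$ with no relaxation, $\kappa^{3/2}+\kappa^2/\beta$ with the best constant factors, and $\kappa^{4/3}+\kappa^2/\beta$ with the best variable factors in $[0,2]$. The last lower bound comes from one example that is slow for every sequence of factors, so it covers adaptive rules. Thus the order $\kappa$, which over-relaxation attains for two subspaces, is out of reach. With an anchor that is reset every $M\le\kappa$ steps, the optimal order is $\kappa^{4/3}M^{-1/3}+\kappa^2/\beta$.

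**Keywords.** Alternating resolvent algorithm; Error bound; Lower bound; Monotone operators; Over-relaxed factor.

**2020 MSC.** 65K05, 47H05, 47J25.

## 1. INTRODUCTION

Many feasibility problems ask for a point at which two monotone operators vanish together. Let $A$ and $B$ be maximal monotone, possibly set-valued, operators on a real Hilbert space $H$. We consider the problem of finding

$$x\in S:=A^{-1}(0)\cap B^{-1}(0),\tag{1.1}$$

where $S\ne\emptyset$. The alternating resolvent algorithm (ARA) applies the resolvents $J^A_\beta=(I+\beta A)^{-1}$ and $J_\beta^B=(I+\beta B)^{-1}$ in turn.

In 2012, Boikanyo and Moroşanu [4] proved strong convergence of an anchored ARA. In 2019, Boikanyo and Makgoeng [3] allowed a contraction $f$ as the anchor and relaxation factors in $(0,2)$. In 2024, Yao and Wang [16] studied the algorithm

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n-\gamma_n)x_n+\gamma_nJ_nx_n+e_n,\tag{1.2}$$

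written here with one index for both half steps. The map $J_n$ is a resolvent of $A$ for even $n$ and of $B$ for odd $n$. They obtained strong convergence under fourteen error criteria. They also stated, without a rate, that over-relaxed factors $\gamma_n>1$ accelerate the ARA [16, Remark 3.3].

For linear problems, acceleration by over-relaxation goes back to Young [17]. In 2017, Fält and Giselsson [9] showed that, for two subspaces with Friedrichs angle $\theta$, it improves the rate of alternating projections from $\cos^2\theta$ to $(1-\sin\theta)/(1+\sin\theta)$. The number of steps per digit then falls from order $\kappa^2$ to order $\kappa$, where $\kappa=1/\sin\theta$. In 2021, they extended this result locally to manifolds and certain convex sets [10].

For general operators, linear rates under regularity assumptions are given in [2, 7]. As far as we know, such estimates are at best quadratic in the regularity constant. In 2026, Briceño-Arias, Roldán and Taylor [5] found tight rates for compositions of relaxed resolvents under strong monotonicity and cocoercivity, neither of which is assumed here.

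In this paper, we find the exact order of the acceleration for general maximal monotone operators. Let $\mathcal M(\kappa)$ be the class of pairs $(A,B)$, in all real Hilbert spaces, such that

$$d(x,S)\le\kappa\big(\|x-J_1^Ax\|+\|x-J_1^Bx\|\big),\qquad x\in H.\tag{1.3}$$

For normal cones, this is linear regularity of the two sets. **Throughout, $\kappa\ge100$, and both resolvents are evaluated exactly with one fixed parameter $\beta\ge1$.** The parameter $1$ in (1.3) is a normalization. To isolate the effect of the factors, we first remove the anchor from (1.2):

$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nJ_nx_n,\qquad\gamma_n\in[0,2].\tag{1.4}$$

We also treat anchors of limited age. Put $R^A=2J^A_\beta-I$ and $R^B=2J_\beta^B-I$. For a positive integer $M$, we call $\{x_n\}$ an *$M$-block sequence* if

$$x_{n+1}\in\operatorname{conv}\{x_j,\ R^Ax_j,\ R^Bx_j:\ M\lfloor n/M\rfloor\le j\le n\},\qquad n\ge0.\tag{1.5}$$

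The case $M=1$ contains (1.4). The case $M=2$ contains the Douglas–Rachford algorithm and the three-parameter scheme of [9] in its usual parameter range. For general $M$, (1.5) contains (1.2) with $e_n=0$ and $0\le\gamma_n\le2(1-\alpha_n)$, when $f$ is a constant that is reset to the current iterate every $M$ steps.

The *time scale* $\tau$ of a method is the infimum of all $T>0$ such that

$$d(x_n,S)\le2e^{-n/T}d(x_0,S)$$

for all $n$, all $x_0$ and all $(A,B)\in\mathcal M(\kappa)$. Our results are as follows. Each entry is both an upper and a lower bound, up to absolute constants.

| Method | Order of $\tau$ | Theorems |
|---|---|---|
| (1.4) with $\gamma_n\equiv1$ | $\kappa^2$ | 3.2 |
| (1.4) with the best constant factor for each operator | $\kappa^{3/2}+\kappa^2/\beta$ | 3.2 |
| (1.4) with the best variable factors | $\kappa^{4/3}+\kappa^2/\beta$ | 3.3, 3.4 |
| the best $M$-block method, $M\le\kappa$ | $\kappa^{4/3}M^{-1/3}+\kappa^2/\beta$ | 3.3–3.5 |

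The exponents $3/2$ and $4/3$ come from adding a slow rotation to the normal cones of two subspaces. Factors near $2$ barely damp this rotation, and the rotation destroys the gain that such factors give for subspaces.

## 2. PRELIMINARIES

We regard complex Hilbert spaces as real ones by taking the real part of the inner product. We use the following standard facts [1]. The set $S$ is closed and convex. The maps $J_\beta^A$ and $I-J_\beta^A$ are nonexpansive, and the range of $J_\beta^A$ is the domain of $A$. Every nonexpansive map on $H$ equals $R^A$ for some maximal monotone $A$. We write $T^A_\gamma=(1-\gamma)I+\gamma J_\beta^A$, and similarly for $B$.

**Lemma 2.1.** *Let $p=J^A_\beta x$, $p'=J_\beta^Ax'$, $a=x-p$ and $a'=x'-p'$. Then $\langle a-a',p-p'\rangle\ge0$ and*

$$\|T_\gamma^Ax-T_\gamma^Ax'\|^2=\|x-x'\|^2-\gamma(2-\gamma)\|a-a'\|^2-2\gamma\langle a-a',p-p'\rangle.$$

This follows from $a\in\beta Ap$ and $a'\in\beta Ap'$ by expanding the square. In particular, $T_\gamma^A$ is nonexpansive for $\gamma\in[0,2]$, and $d(x_n,S)$ is nonincreasing along (1.4).

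The next lemma is a form of the transportation formula of [6].

**Lemma 2.2.** *Let $a_i\in\beta Ap_i$ for finitely many $i$, and let $w_i\ge0$ with $\sum w_i=1$. Put $\bar p=\sum w_ip_i$, $\bar a=\sum w_ia_i$ and $\varepsilon=\sum_{i<j}w_iw_j\langle a_i-a_j,p_i-p_j\rangle$. Then*

$$\|\bar p-J_1^A\bar p\|\le\|\bar a\|/\beta+\sqrt{\varepsilon/\beta}.$$

*Proof.* Let $r=\bar p-J_1^A\bar p$, so that $r\in A(\bar p-r)$. By monotonicity,

$$0\le\sum w_i\langle a_i-\beta r,\ p_i-\bar p+r\rangle=\varepsilon+\langle\bar a,r\rangle-\beta\|r\|^2.$$

Solving this quadratic inequality gives the claim. $\square$

The first estimate below is known for the Halpern iteration [8, 13]. We include its short proof.

**Lemma 2.3.** *Let $W:H\to H$ be nonexpansive with $Wz=z$, and let $z_j=\frac1{j+1}z_0+\frac j{j+1}Wz_{j-1}$ for $j\ge1$. Then, for $m\ge1$,*

$$\|z_m-Wz_m\|\le\frac2m\|z_m-z_0\|,\qquad\|z_m-z\|^2\le\|z_0-z\|^2-\frac13\|z_m-z_0\|^2.$$

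*Proof.* Put $r_j=z_j-Wz_j$ and $v_j=z_j-z_0$. Then

$$z_j-z_{j-1}=-\frac{v_j}j-r_{j-1}=-\frac{v_{j-1}+jr_{j-1}}{j+1}.$$

Nonexpansiveness gives $\langle r_j-r_{j-1},z_j-z_{j-1}\rangle\ge\frac12\|r_j-r_{j-1}\|^2$. Multiply by $j(j+1)$, and pair $r_j$ with the first expression above and $r_{j-1}$ with the second. It follows that $\frac{j(j+1)}2\|r_j\|^2+(j+1)\langle r_j,v_j\rangle$ is nonincreasing. This quantity vanishes at $j=0$, which proves the first estimate.

Since $(j+1)v_j=j(v_{j-1}-r_{j-1})$, that estimate shows that $\|v_j\|/j$ is nonincreasing. Moreover,

$$(j+1)\|z_j-z\|^2\le\|z_0-z\|^2+j\|z_{j-1}-z\|^2-\frac{j+1}j\|v_j\|^2.$$

Sum over $1\le j\le m$, and use $\|v_j\|\ge j\|v_m\|/m$ and $\sum_{j\le m}j(j+1)\ge m^2(m+1)/3$. $\square$

**Lemma 2.4.** (i) [12] *If a random variable $Z$ takes values in $[0,m]$, then, for real $s$,*

$$e^{s\mathbb EZ}\le\mathbb Ee^{sZ}\le e^{s\mathbb EZ+m^2s^2/8}.$$

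(ii) *Let $\nu$ be the probability measure $dy/\cosh(\pi y)$ on $\mathbb R$. If $h$ is entire and bounded on the strip $0\le\operatorname{Re}z\le1$, then*

$$|h(1/2)|^2\le\Big(\int|h(iy)|^2\,d\nu(y)\Big)^{1/2}\sup_{y\in\mathbb R}|h(1+iy)|.$$

Part (ii) follows by Jensen's inequality from Hirschman's form of the three lines theorem [11, Lemma 1.3.8], which gives $2\log|h(1/2)|\le\int(\log|h(iy)|+\log|h(1+iy)|)\,d\nu(y)$.

We now prepare the examples. For $\theta\in(0,\pi/2)$, let $U$ and $V$ be the lines in $\mathbb R^2$, or in $\mathbb C^2$, spanned by $e_+$ and $e_-$, where $e_\pm=(\cos\frac\theta2,\pm\sin\frac\theta2)$. Let $P_U,P_V$ be the orthogonal projections, and write $P^\perp=I-P$. If $x=\lambda e_++\mu e_-$, then $\|P_U^\perp x\|=|\mu|\sin\theta$ and $\|P_V^\perp x\|=|\lambda|\sin\theta$. Hence

$$\|x\|\sin\theta\le\|P_U^\perp x\|+\|P_V^\perp x\|.\tag{2.1}$$

On the cone $K=\{(X,Y)\in\mathbb R^2:X\ge|Y|\}$, the function $\ell(X,Y)=\sqrt{X^2-Y^2}$ is concave and positively homogeneous, and $\ell(X,Y)\le X$.

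**Lemma 2.5.** *Let $t=\tan\theta$ and $2t\le\eta\le1$. Let $G=P-(1-\eta)P^\perp$, where $P$ is $P_U$ or $P_V$. Then $G(K)\subset K$ and $\ell(Gx)\ge e^{-4t^2/\eta}\ell(x)$ for $x\in K$.*

*Proof.* By symmetry, take $P=P_U$. Write $x=ue_++v(-\sin\frac\theta2,\cos\frac\theta2)$. The form $Q=X^2-Y^2$ becomes $Q(x)=(u^2-v^2-2tuv)\cos\theta$, and $G$ replaces $v$ by $-(1-\eta)v$. Put $b=2t^2/\eta\le\eta/2$ and $\varepsilon=(2-\eta)b\le1/2$. Then

$$Q(Gx)-(1-\varepsilon)Q(x)=(2-\eta)\big[bu^2+(\eta-b)v^2+2t(1-b)uv\big]\cos\theta\ge0,$$

because $b(\eta-b)\ge t^2$. For $x\in K\setminus\{0\}$, this gives $Gx\in K\cup(-K)$. Since $\langle Gx,e_+\rangle=\langle x,e_+\rangle>0$, we have $Gx\in K$. Finally, $\sqrt{1-\varepsilon}\ge e^{-\varepsilon}\ge e^{-4t^2/\eta}$. $\square$

**Lemma 2.6.** *Let $\sin\theta=1/\kappa$. Let $\zeta$ be a measurable function of modulus one on a probability space $\Omega$, and let $H=L^2(\Omega;\mathbb C^2)$. There is a pair $(A,B)\in\mathcal M(\kappa)$ on $H$ with $S=\{0\}$ such that, pointwise,*

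$$R^A=\zeta P_U-P_U^\perp,\qquad R^B=\zeta P_V-P_V^\perp.\tag{2.2}$$

*Proof.* These maps are linear isometries, so they define maximal monotone operators with $0\in S$. As $J_\beta^A=\frac{1+\zeta}2P_U$, the domain of $A$ lies in $L^2(\Omega;U)$. Therefore $\|x-J_1^Ax\|\ge\|P_U^\perp x\|$, and likewise for $B$. By (2.1) and Minkowski's inequality, $\|x\|$ is at most the right side of (1.3). $\square$

For a constant $\zeta=e^{i\omega}$ with $|\omega|<\pi$, the operator $A$ is the normal cone of $U$ plus the skew map $-i\beta^{-1}\tan(\omega/2)I$.

## 3. MAIN RESULTS

We write $D=d(x_0,S)$ and

$$\Phi(\delta)=\kappa^2\delta+\frac\kappa\delta+\frac{\kappa^2}{\beta^2\delta},\qquad\Psi_M=\frac{\kappa^{4/3}}{M^{1/3}}+\frac{\kappa^2}\beta.$$

For a sequence generated by (1.4), put

$$p_n=J_nx_n,\qquad a_n=x_n-p_n,\qquad g_n=\|x_{n+2}-x_n\|.$$

If all $\gamma_n\in[1,2]$, then Lemma 2.1 with $x'=P_Sx_0$, and the identity $x_{n+1}=x_n-\gamma_na_n$, give

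$$\sum_n(2-\gamma_n)\|a_n\|^2\le D^2,\qquad g_n^2\le8\big(\|a_n\|^2+\|a_{n+1}\|^2\big).\tag{3.1}$$

Note also that a uniform bound $d(x_n,S)\le2^{-\lfloor n/N\rfloor}D$ implies $\tau\le N/\log2$.

All our upper bounds rest on the next lemma. It applies (1.3) to averages of the points $p_n$, which the algorithm never computes.

**Lemma 3.1.** *Let $(A,B)\in\mathcal M(\kappa)$, and let $\{x_n\}$ be generated by (1.4) with $\gamma_n\equiv2-\delta$, where $\delta\in(0,1]$. For all positive integers $L$ and $N$,*

$$\sqrt N\,d(x_{2N},S)\le L\Big(\sum_{k<N}g_{2k}^2\Big)^{1/2}+\Big(1+\frac\kappa L+2\kappa\delta+\frac{3\kappa}\beta\Big)\frac D{\sqrt\delta}.\tag{3.2}$$

*If $\delta\ge\max\{1/\kappa,1/\beta\}$, then*

$$d(x_{2N},S)\le\frac{2g_0}\delta+7\kappa\sqrt{\frac\delta N}\,D.\tag{3.3}$$

*Proof.* Define

$$u_k=\frac1{2L}\sum_{j=0}^{L-1}(p_{2k+2j}+p_{2k+2j+2}),\qquad v_k=\frac1L\sum_{j=0}^{L-1}p_{2k+2j+1}.$$

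For a sequence indexed by $k\ge0$, let $|\cdot|_2$ denote its $\ell^2$ norm. By (3.1), $|a_{2k+j}|_2\le D/\sqrt\delta$ for every fixed $j\ge0$.

*Step 1. The two averages are close.* We have $p_n-p_{n+1}=a_{n+1}+(1-\delta)a_n$. Hence

$$u_k-v_k=\frac1{2L}\sum_{j=0}^{2L-1}(-1)^j(p_{2k+j}-p_{2k+j+1})=\frac{a_{2k}-a_{2k+2L}}{2L}-\frac\delta{2L}\sum_{j=0}^{2L-1}(-1)^ja_{2k+j}.$$

Minkowski's inequality gives $|u_k-v_k|_2\le(1/L+\delta)D/\sqrt\delta$.

*Step 2. The averages have small residuals.* For even $h$, the same map acts on $x_n$ and on $x_{n+h}$. Summing Lemma 2.1 over $n$, we get

$$\sum_n\langle a_{n+h}-a_n,\ p_{n+h}-p_n\rangle\le\tfrac12\|x_h-x_0\|^2\le2D^2,$$

and all terms are nonnegative. Apply Lemma 2.2 to $u_k$, with corresponding quantities $\bar a_k$ and $\varepsilon_k$. The weights do not depend on $k$, and $\sum_{i<j}w_iw_j\le1/2$. Thus $\sum_k\varepsilon_k\le D^2$ and $|\bar a_k|_2\le D/\sqrt\delta$. It follows that

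$$|u_k-J_1^Au_k|_2\le\frac D{\beta\sqrt\delta}+\frac D{\sqrt\beta}.$$

The same bound holds for $|v_k-J_1^Bv_k|_2$.

*Step 3. Conclusion.* We have $\|u_k-J_1^Bu_k\|\le\|v_k-J_1^Bv_k\|+\|u_k-v_k\|$ and $2/\sqrt\beta\le(\delta+1/\beta)/\sqrt\delta$. So (1.3) and the first two steps give

$$|d(u_k,S)|_2\le\kappa\Big(\frac1L+2\delta+\frac3\beta\Big)\frac D{\sqrt\delta}.$$

By nonexpansiveness, $g_n$ is nonincreasing, and $\|p_{2k+2j}-p_{2k}\|\le jg_{2k}$. Therefore, for $k<N$,

$$d(x_{2N},S)\le d(x_{2k},S)\le\|a_{2k}\|+Lg_{2k}+d(u_k,S).$$

Taking the $\ell^2$ norm over $k<N$ proves (3.2). The choice $L=\lceil1/\delta\rceil\le2/\delta$ gives (3.3). $\square$

We first settle the case of constant factors.

**Theorem 3.2.** (i) *If $\gamma_n\equiv2-\delta$ with $\delta\in(0,1]$, then algorithm (1.4) has $\tau\le900\,\Phi(\delta)$.*

(ii) *Let $\gamma_{2k}=\gamma$ and $\gamma_{2k+1}=\sigma$ with $\gamma,\sigma\in(0,2)$, and put $\delta=2-\min\{\gamma,\sigma\}$. In real dimension at most four, there are $(A,B)\in\mathcal M(\kappa)$ with $S=\{0\}$ and a unit vector $x_0$ such that $\|x_n\|\ge e^{-900n/\Phi(\delta)}$ for all $n$.*

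*Consequently, the best time scale with constant factors has order $\kappa^{3/2}+\kappa^2/\beta$. This order is attained by $\gamma=\sigma=2-\max\{\kappa^{-1/2},1/\beta\}$.*

*Proof.* (i) By (3.1), $\sum_kg_{2k}^2\le8D^2/\delta$. Take $L=\lceil\sqrt\kappa\rceil$ in (3.2). The Cauchy–Schwarz inequality gives

$$\sqrt N\,d(x_{2N},S)\le\big(8\sqrt\kappa+2\kappa\delta+3\kappa/\beta\big)D/\sqrt\delta\le\sqrt{77\,\Phi(\delta)}\,D.$$

So the distance is halved every $2\lceil308\,\Phi(\delta)\rceil\le618\,\Phi(\delta)$ steps, which proves (i).

(ii) We distinguish which term of $\Phi(\delta)$ is the largest. That term is at least $\Phi(\delta)/3$. If $x_0$ is a unit eigenvector of $W=T_\sigma^BT_\gamma^A$ with eigenvalue $\lambda$, then $\|x_n\|\ge\|x_{2n}\|=|\lambda|^n$. We use $\sqrt{1-\varepsilon}\ge e^{-\varepsilon}$ for $0\le\varepsilon\le1/2$.

In the first two cases, we take (2.2) on $\mathbb C^2$ with a constant $\zeta$. Put $s=\sin\theta=1/\kappa$, $c=\cos\theta$ and $b_\gamma=1-\gamma/2+\gamma\zeta/2$. In an orthonormal basis whose first vector spans $U$,

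$$W=\begin{pmatrix}b_\sigma c^2+(1-\sigma)s^2&(b_\sigma-1+\sigma)cs\\(b_\sigma-1+\sigma)cs&b_\sigma s^2+(1-\sigma)c^2\end{pmatrix}\begin{pmatrix}b_\gamma&0\\0&1-\gamma\end{pmatrix}.\tag{3.4}$$

*Case 1. The term $\kappa^2\delta$ is the largest.* Then $\delta\ge\kappa^{-1/2}$. Take $\zeta=1$. With $\Delta=(1-\gamma)(1-\sigma)$, the characteristic polynomial of $W$ is

$$\chi(\lambda)=(\lambda-1)(\lambda-\Delta)+\gamma\sigma s^2\lambda.$$

Moreover, $1-\Delta=\frac12[\gamma(2-\sigma)+\sigma(2-\gamma)]\ge\gamma\sigma\delta/4$. Put $\varepsilon=8s^2/\delta\le1/4$. If $\Delta\ge1-2\varepsilon$, then some eigenvalue has $|\lambda|^2\ge1-2\varepsilon$, since $\det W=\Delta$. Otherwise,

$$\chi(1-\varepsilon)\le-\varepsilon(1-\Delta)/2+\gamma\sigma s^2\le0,$$

and there is a real eigenvalue $\lambda\ge1-\varepsilon$. In both cases, $|\lambda|\ge e^{-16/(\kappa^2\delta)}$.

*Case 2. The term $\kappa/\delta$ is the largest.* Then $\delta\le\omega:=\kappa^{-1/2}\le1/10$. Take $\zeta=e^{i\omega}$. Both $b_\gamma$ and $b_\sigma$ have modulus at most $1$, real part at least $\cos\omega$, and imaginary part at least $\frac12\sin\omega$. By (3.4) and $s=\omega^2$,

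$$|W_{21}|\le2\omega^2,\qquad|W_{11}-W_{22}|\ge\operatorname{Im}(b_\gamma b_\sigma)-4s^2\ge\omega/2.$$

The vector $(1,h)$ is an eigenvector if $W_{12}h^2+(W_{11}-W_{22})h-W_{21}=0$. By Vieta's formulas, this equation has a root with $|h|\le2|W_{21}|/|W_{11}-W_{22}|\le8\omega$. For the corresponding unit eigenvector $x_0$,

$$\|P_U^\perp x_0\|\le8\omega,\qquad\|P_V^\perp x_1\|\le s+\|P_U^\perp x_1\|\le9\omega.$$

Now $a_0=\frac{1-\zeta}2P_Ux_0+P_U^\perp x_0$, and $a_1$ has the analogous form. Thus $\|a_0\|^2+\|a_1\|^2\le150\,\omega^2$. Since $R^A$ and $R^B$ are linear isometries, $\langle a_n,p_n\rangle=0$. Lemma 2.1 gives $|\lambda|^2=\|x_2\|^2\ge1-300\delta/\kappa\ge1/2$. Hence $|\lambda|\ge e^{-300\delta/\kappa}$.

*Case 3. The term $\kappa^2/(\beta^2\delta)$ is the largest.* Take $H=\mathbb C$, $A=B=(i/\kappa)I$ and $x_0=1$. Then $|x-J_1^Ax|\ge|x|/(2\kappa)$, so (1.3) holds. Also $|a_n|\le\beta|x_n|/\kappa$ and $\langle a_n,p_n\rangle=0$. By Lemma 2.1,

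$$|x_{n+1}|^2\ge(1-2\beta^2\delta/\kappa^2)|x_n|^2.$$

Here $2\beta^2\delta/\kappa^2\le2\delta/\kappa\le1/2$, so $|x_n|\ge e^{-2n\beta^2\delta/\kappa^2}$. This proves (ii).

Finally, the arithmetic–geometric mean inequality gives $\Phi(\delta)\ge\kappa^{3/2}+\kappa^2/\beta$ for every $\delta>0$. At $\delta=\max\{\kappa^{-1/2},1/\beta\}$, the value $\Phi(\delta)$ is at most twice this bound. $\square$

Eigenvalues do not control products with variable factors. For those, we use all rotation speeds at once and continue the iterates analytically in $\zeta$.

**Theorem 3.3.** *Let $M$ be an integer with $1\le M\le\kappa$. There are a pair $(A,B)\in\mathcal M(\kappa)$, with linear resolvents and $S=\{0\}$, and a unit vector $x_0$ such that every $M$-block sequence starting at $x_0$ satisfies*

$$\|x_n\|\ge e^{-252\,n/\Psi_M},\qquad n\ge0.$$

*In particular, algorithm (1.4) has $\tau\ge(\kappa^{4/3}+\kappa^2/\beta)/252$ for every rule, adaptive or not, that chooses $\gamma_n\in[0,2]$.*

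*Proof.* We construct one example for each term of $\Psi_M$.

*Step 1. The first example.* Put $w=8(M\kappa^2)^{-1/3}$, so that $8/\kappa\le w\le1$. Apply Lemma 2.6 with $\Omega=(\mathbb R,\nu)$ and $\zeta(y)=e^{2iwy}$. Let $x_0$ be the constant function $(1,0)$.

Take any $M$-block sequence, and fix convex coefficients that realize (1.5). With these same coefficients, define two auxiliary sequences of polynomials.

- The vectors $X_n(\xi)\in\mathbb C^2$ start from $X_0=(1,0)$, with $R^A$ and $R^B$ replaced by $\xi P_U-P_U^\perp$ and $\xi P_V-P_V^\perp$.
- The numbers $F_n(r)$ start from $F_0=1$, with both maps replaced by multiplication by $r$.

Then $x_n(y)=X_n(e^{2iwy})$ almost everywhere. For $|\xi|\ge1$, both matrices have norm $|\xi|$. By induction,

$$\|X_n(\xi)\|\le F_n(|\xi|),\qquad|\xi|\ge1.\tag{3.5}$$

*Step 2. Estimates for $F_n$.* Suppose that a block starts at $n_0$ and $n_0\le j\le n_0+M$. Then $F_j/F_{n_0}$ is a polynomial of degree at most $j-n_0$, whose coefficients are nonnegative and sum to one. Hence $F_n$ is a product of probability generating functions of degrees $m_i\le M$, with $\sum m_i\le n$. Put $\mu=F_n'(1)$. By Lemma 2.4(i),

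$$F_n(e^w)\ge e^{\mu w},\qquad F_n(e^{2w})\le e^{2\mu w+nMw^2/2}.\tag{3.6}$$

*Step 3. A lower bound at $\xi=e^w$.* At this point, both matrices have the form $e^w(P-(1-\eta)P^\perp)$ with $\eta=1-e^{-w}\ge w/2$. Since $\tan^2\theta\le2/\kappa^2$, we have $\eta\ge4/\kappa\ge2\tan\theta$. Lemma 2.5, the concavity of $\ell$, and induction show that $X_n(e^w)\in K$ and

$$\ell(X_n(e^w))\ge e^{-16n/(\kappa^2w)}F_n(e^w).\tag{3.7}$$

*Step 4. Return to the unit circle.* Let $h(z)$ be the first coordinate of $X_n(e^{2wz})$. This function is entire and bounded on $0\le\operatorname{Re}z\le1$. By (3.5)–(3.7),

$$h(1/2)\ge e^{\mu w-16n/(\kappa^2w)},\qquad|h(1+iy)|\le e^{2\mu w+nMw^2/2}.$$

In Lemma 2.4(ii), the terms containing $\mu$ cancel, and we obtain

$$\|x_n\|\ge\exp\Big(-\frac{32n}{\kappa^2w}-\frac{nMw^2}2\Big)=\exp\big(-36\,nM^{1/3}\kappa^{-4/3}\big).\tag{3.8}$$

If $\beta>\kappa/6$, then $\Psi_M\le7\kappa^{4/3}M^{-1/3}$, and the theorem follows.

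*Step 5. The second example.* Let $\beta\le\kappa/6$. In $\mathbb R^2$, take $\sin\theta=2/\kappa$, $A=P_U^\perp$, $B=P_V^\perp$ and $x_0=(1,0)$. Since $I-J_1^A=\frac12P_U^\perp$ and $I-J_1^B=\frac12P_V^\perp$, (2.1) gives (1.3).

The maps $R^A$ and $R^B$ are those of Lemma 2.5 with $\eta=2/(\beta+1)\ge1/\beta$, and $\tan\theta\le3/\kappa\le\eta/2$. By induction, every $M$-block sequence stays in $K$ and satisfies

$$\|x_n\|\ge\ell(x_n)\ge e^{-36n\beta/\kappa^2}.$$

The better of this bound and (3.8) is at least $e^{-72n/\Psi_M}$. $\square$

We next show that Theorem 3.3 is sharp. For $M=1$, an explicit periodic sequence of factors suffices. It starts at $1$, which damps rotations, and then rises slowly towards $2$.

**Theorem 3.4.** *Let $\delta=\max\{\kappa^{-2/3},1/\beta\}$ and $N=\lceil58^2\kappa^2\delta\rceil$. Let $\{\gamma_n\}$ have period $4N$, with*

$$\gamma_n=2-\delta_n,\qquad\delta_n=\max\Big\{\Big(1-\frac n{2N}\Big)_+^2,\ \delta\Big\},\qquad0\le n<4N.$$

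*Then algorithm (1.4) has $\tau\le20000\,(\kappa^{4/3}+\kappa^2/\beta)$.*

*Proof.* For $n\le N$, we have $\delta_n\ge1/4$. By (3.1), $\sum_{n\le N}\|a_n\|^2\le4D^2$ and $\sum_{n<N}g_n^2\le64D^2$. So $g_j\le8D/\sqrt N$ for some $j<N$.

The steps with indices $n$ and $n+2$ use the same resolvent. Also, within a period, $\sqrt{\delta_n}$ is nonincreasing and falls by at most $1/(2N)$ per step. Hence, for $n<2N$, nonexpansiveness gives

$$g_{n+1}\le g_n+(\delta_n-\delta_{n+2})\|a_n\|\le g_n+\frac2N\sqrt{\delta_n}\,\|a_n\|.$$

By (3.1) and the Cauchy–Schwarz inequality,

$$g_{2N}\le\frac{8D}{\sqrt N}+\frac2N\sqrt{2N}\,D\le\frac{11D}{\sqrt N}.$$

From $x_{2N}$ to $x_{4N}$, the factor is the constant $2-\delta$. Apply (3.3) to the constant-factor sequence starting at $x_{2N}$. Since $1/\delta\le\kappa\sqrt\delta$,

$$d(x_{4N},S)\le\frac{22D}{\delta\sqrt N}+7\kappa\sqrt{\frac\delta N}\,D\le29\kappa\sqrt{\frac\delta N}\,D\le\frac D2.$$

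Thus every period halves the distance, and $4N/\log2\le20000\,\Psi_1$. $\square$

For $M\ge2$, we combine a constant factor with a restarted Halpern iteration, a device used for one operator in [8, 15]. Put

$$m=\lfloor M/2\rfloor,\qquad\delta=\max\{(m\kappa^2)^{-1/3},1/\beta\},\qquad W=T^B_{2-\delta}T^A_{2-\delta}.$$

Starting from $y_0=x_0$, each block computes

$$z_0=y_k,\qquad z_j=\frac1{j+1}y_k+\frac j{j+1}Wz_{j-1}\quad(1\le j\le m),\qquad y_{k+1}=z_m.\tag{3.9}$$

We count each resolvent evaluation as one step, and add one idle step per block if $M$ is odd. The result is an $M$-block sequence.

**Theorem 3.5.** *For $2\le M\le\kappa$, algorithm (3.9) has $\tau\le C\,\Psi_M$, where $C$ is an absolute constant.*

*Proof.* Let $N$ be the least even integer such that $r:=Nm/2\ge1024\kappa^2\delta$. Since $m\le\kappa\le\kappa^2\delta$, we have $r\le1025\kappa^2\delta$.

*Step 1. Some block ends at a point with small displacement.* By Lemma 2.3, $d(y_k,S)$ is nonincreasing and $\sum_k\|y_{k+1}-y_k\|^2\le3D^2$. So there is $k$ with $1\le k\le48N$ and $\|y_k-y_{k-1}\|\le D/(4\sqrt N)$. For $y=y_k$, the same lemma gives

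$$g:=\|y-Wy\|\le\frac D{2m\sqrt N}.$$

*Step 2. The next $N$ blocks follow the unanchored orbit of $y$.* We argue as in the nonlinear Chernoff estimate of [14]. Say that a random nonnegative integer $Z$ *represents* a point $x$ if

$$\|x-W^jy\|\le g\,\mathbb E|Z-j|\qquad\text{for all integers }j\ge0.$$

The constant $0$ represents $y$. Mixtures represent the corresponding convex combinations. If $Z$ represents $x$, then $Z+1$ represents $Wx$: use nonexpansiveness for $j\ge1$, and $\|Wx-y\|\le\|x-y\|+g$ for $j=0$.

By induction, each block (3.9) adds to $Z$ an independent variable that is uniform on $\{0,\dots,m\}$. Thus $y_{k+N}$ is represented by a variable with mean $r$ and variance at most $Nm^2/4$. Hence

$$\|y_{k+N}-W^ry\|\le gm\sqrt N/2\le D/4.$$

*Step 3. Conclusion.* We have $m\sqrt N=\sqrt{2mr}$ and $1/(\delta\sqrt m)\le\kappa\sqrt\delta$. So (3.3) yields

$$d(W^ry,S)\le\frac D{\delta\sqrt{2mr}}+7\kappa\sqrt{\frac\delta r}\,D\le8\kappa\sqrt{\frac\delta r}\,D\le\frac D4.$$

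Therefore $d(y_{49N},S)\le D/2$. No iterate in a block is farther from $S$ than the first one. So the distance is halved every $49NM\le294r$ steps, and $r\le1025\kappa^2\delta\le1025\cdot3^{1/3}\Psi_M$. $\square$

**Remark 3.6.** The acceleration stated in [16, Remark 3.3] depends on the resolvent parameter. For $\beta=1$, no choice of factors in (1.4) improves the order $\kappa^2$. For $\beta\ge\kappa$, the best variable factors give $\kappa^{4/3}$, and an $M$-block method reaches order $\kappa$ only when $M$ is at least a constant multiple of $\kappa$.

The optimal parameters above require an upper bound for the constant in (1.3), and the numerical constants are not optimized. The examples behind the exponents $3/2$ and $4/3$ are not subdifferentials. We do not treat resolvent parameters that vary with $n$.

Finally, the lower bound passes to the viscosity algorithm (1.2) without restarts, even when the contraction pulls directly towards the solution.

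**Corollary 3.7.** *Let $A$, $B$ and $x_0$ be given by Theorem 3.3 with $M=1$. Let $\{x_n\}$ be generated by (1.2) with resolvent parameter $\beta$, $e_n=0$ and $f=qI$, where $q\in[0,1)$. Assume that $\alpha_n\in[0,1)$, $\alpha_n\to0$ and $0\le\gamma_n\le2(1-\alpha_n)$. Then*

$$\liminf_{n\to\infty}d(x_n,S)^{1/n}\ge\exp\Big(-\frac{252}{\kappa^{4/3}+\kappa^2/\beta}\Big).$$

*Proof.* Put $c_n=1-(1-q)\alpha_n$. The resolvents are linear, so $x_n/(c_0\cdots c_{n-1})$ satisfies (1.4) with factors $\gamma_n/c_n\in[0,2]$. Since $(c_0\cdots c_{n-1})^{1/n}\to1$, Theorem 3.3 gives the claim. $\square$
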